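# The Value of Confounded Samples in Partially Linear Additive Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much confounded samples contribute to structure recovery in partially linear additive Gaussian graphical models (PLA-GGMs). Suppose that confounding adds a known scalar dose times an unknown dense matrix to a sparse precision matrix, and that $p/n\to\gamma$. We prove that exact recovery requires edges of size $(2+\sqrt2)\sqrt{\log p/(n\mathcal I(\gamma))}$, where $\mathcal I(\gamma)$ is an explicit functional of a Marchenko–Pastur law. An estimator built from matrix commutators comes arbitrarily close to this threshold when the dense matrix has sufficiently small constant norm. The formula shows that $n_1$ confounded samples are worth at most $n_1^2/p$ non-confounded ones. If the confounding is quadratic in the dose, they do not lower the threshold at all once $p/n_1$ exceeds one in the limit.

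## 1 Introduction

Gaussian graphical models encode conditional independence in the zeros of a precision matrix. In applications such as brain imaging, this matrix is disturbed by a quantity recorded with each sample, for instance head motion. Geng, Yan, Kolar and Koyejo (2019) introduced the PLA-GGM for such data. Given the confounder value $g$, the parameter is $\Omega_0+R(g)$. The target $\Omega_0$ is sparse. The nuisance $R(g)$ may be dense, and it vanishes when $|g|\le g^*$. We call the samples with $|g|\le g^*$ *clean*.

Geng et al. prove that their estimator, the MaPPLE, recovers the graph at the rate $\sqrt{\log p/n}$, with unspecified constants. They argue that it improves on discarding the confounded samples because it uses all $n$ observations. A rate cannot decide this comparison, since a fixed fraction $\pi$ of the samples is clean. The comparison depends on the constant, and the possible gain is large: in their simulations $\pi$ is about $1/40$.

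This leads to our question: ***how many clean samples is a set of confounded samples worth?***

We first answer it for confounding of the form $R(g)=f(g)W$ used in those simulations, with $f$ revealed to the statistician. For fixed $p$ this is a parametric model, and for symmetric doses a confounded sample is as informative at $W=0$ as a clean one. We show that this value decreases to zero as $p/n$ grows, according to an exact law.

**Main Contributions.**

- We prove a lower bound with an explicit constant for every limit $p/n\to\gamma\in(0,\infty]$. It holds however small the norm bound on $W$ is. We match it with a polynomial-time estimator that never estimates $W$ (Theorem 1).
- We show that $n_1$ confounded samples are worth at most $n_1^2/p$ clean ones, up to $o(n)$. For continuous doses this is sharp as $p/n$ grows (Theorem 2).
- For $R(g)=f(g)W_1+f(g)^2W_2$, we show that discarding the confounded samples is optimal, including the constant, once $\lim p/n_1>1$ (Theorem 3). For nonparametric $R$ it is optimal whatever the ratio $p/n$ (Theorem 4).

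To our knowledge, these are the first sharp thresholds for graph recovery with a dense covariate effect.

## 2 Modeling

We observe independent vectors $z_i\sim N(0,\Omega(g_i)^{-1})$ in $\mathbb R^p$, $i\in[n]$, where $\Omega(g)=\Omega_0+R(g)$. Let $f$ be a known function with $|f|\le1$ that vanishes exactly on $[-g^*,g^*]$. We call $t_i=f(g_i)$ the *dose* of sample $i$. The confounding has order $r\in\{1,2\}$ if

$$R(g)=\sum_{k=1}^r f(g)^kW_k \tag{1}$$

for unknown symmetric matrices $W_k$. A lower bound for (1) also applies to any larger model, such as one with unknown $f$.

Write $\|\cdot\|$ for the operator norm and $\delta_n=\sqrt{\log p/n}$. Fix $d\ge1$ and $\kappa>1$. For $c>0$ and $0<\rho<1/(2\kappa)$, the class $\mathcal M_r(c,\rho)$ consists of the models (1) in which:

- $\Omega_0$ has unit diagonal and spectrum in $[1/\kappa,\kappa]$;
- its graph $E(\Omega_0)$ has maximum degree at most $d$, and $|\Omega_{0,jl}|\ge c\delta_n$ on every edge;
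- $\|W_k\|\le\rho$ for each $k$.

An estimator $\hat E$ is *sparsistent* over a class if the infimum of $\mathbb P(\hat E=E(\Omega_0))$ over the class tends to one. Recovery is *impossible* if this infimum tends to zero for every estimator.

The density in Geng et al. fixes all conditional variances at one, which in our notation means that $R(g)$ has zero diagonal. All our lower bounds hold under this restriction, and our upper bounds do not need it.

## 3 Commutator Method

In this section $r=1$ and $n/p\to\lambda\in(0,\infty)$.

### 3.1 Estimating Equations Free of the Nuisance

Suppose first that the data have been whitened exactly, so that $x_i\sim N(0,(I+t_iW)^{-1})$. Put

$$S=\frac1p\sum_i t_ix_ix_i^\top,\qquad A=\frac1p\sum_{i:\,t_i\ne0}x_ix_i^\top .$$

The matrix $S$ is sufficient for $W$, and $A$ carries the score of the confounded samples for $\Omega_0$. We want the part of $A$ that $S$ does not explain. Write $[S,B]=SB-BS$.

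**Lemma 1.** *For every noncommutative polynomial $B$ in $S$ and $A$, and every admissible $W$, we have $\mathbb E[S,B]=0$.*

### 3.2 Commutator Score

Let $\mathcal L(B)=[S,[S,B]]$ and $\tau=\tfrac14(1+\sqrt\lambda)^{-4}$.

**Definition 1.** The commutator score of order $k$ is $\Psi_k=A-(1-\tau\mathcal L)^kA$. Its slope is $\alpha_k=\lim p^{-1}\mathbb E\operatorname{tr}(\Psi_kA)$, computed for standard Gaussian data.

In an eigenbasis of $S$, the score deletes the diagonal of $A$ and damps the entries that join nearby eigenvalues. By Lemma 1 it has mean zero for every $W$. The slope can be computed from the moments of the doses by (F4) in the Supplements.

### 3.3 Thresholded One-Step Estimator

Fix a small $\eta>0$. Compute the CLIME estimator $\tilde\Omega$ (Cai et al., 2011) from $\lfloor\eta n\rfloor$ clean samples, and set $x_i=\tilde\Omega^{1/2}z_i$ for the remaining samples. With $\pi$ the limiting fraction of clean samples, define

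$$\Psi=\frac1p\sum_{i\text{ remaining},\ t_i=0}(x_ix_i^\top-I)+\Psi_k,\qquad \alpha=\lambda(\pi-\eta)+\alpha_k,$$

$$\hat\Omega=\tilde\Omega-\alpha^{-1}\tilde\Omega^{1/2}\Psi\tilde\Omega^{1/2},\qquad \hat E=\Big\{\{j,l\}:\ j\neq l,\ |\hat\Omega_{jl}|>\frac{2c\,\delta_n}{2+\sqrt2}\Big\}. \tag{2}$$

The *clean estimator* applies the same threshold to $2\tilde\Omega-\tilde\Omega\hat\Sigma\tilde\Omega$, where $\hat\Sigma$ is the sample covariance of the remaining clean samples. This is the de-biasing step of Janková and van de Geer (2015).

## 4 The Sharp Threshold for Sparsistency

### 4.1 Assumptions

**Assumption 1.** $\log p=o(n)$ and $p/n\to\gamma\in(0,\infty]$. We write $\lambda=1/\gamma$.

**Assumption 2.** The confounder values are fixed. The empirical law of the doses converges weakly to a law $\mu$, and the fraction of clean samples converges to $\pi=\mu\{0\}\in(0,1)$.

The upper bounds extend to i.i.d. confounders by conditioning. For finite $\gamma$, Supplement F extends the lower bounds to i.i.d. confounders with a density bounded away from zero.

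### 4.2 Main Theoretical Results

Let $T\sim\mu$ and $\gamma<\infty$. For standard Gaussian data, the spectral distribution of $S$ converges to a law $\nu$. For $\operatorname{Im}z>0$, its Stieltjes transform $w(z)=\int(x-z)^{-1}d\nu(x)$ is the unique solution with $\operatorname{Im}w>0$ of

$$z=-\frac1w+\lambda\,\mathbb E\frac{T}{1+Tw} \tag{3}$$

(Marchenko and Pastur, 1967; Silverstein and Bai, 1995). Define

$$h(x)=\lim_{\varepsilon\downarrow0}\mathbb E\,\big|1+Tw(x+i\varepsilon)\big|^{-2},\qquad \mathcal I(\gamma)=1-\frac{\operatorname{Var}_\nu(h)}{\gamma}. \tag{4}$$

The limit exists $\nu$-almost everywhere by Lemma 2. Set $\mathcal I(\infty)=\pi$ and $c_0=2+\sqrt2$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $c<c_0/\sqrt{\mathcal I(\gamma)}$, then recovery over $\mathcal M_1(c,\rho)$ is impossible for every $\rho$.*

*(b) Let $c>c_0/\sqrt{\mathcal I(\gamma)}$. If $\gamma<\infty$, there are $k$, $\eta$ and $\rho_0>0$, not depending on $n$, such that (2) is sparsistent over $\mathcal M_1(c,\rho)$ for all $\rho\le\rho_0$. If $\gamma=\infty$, the clean estimator is sparsistent for every $\rho$.*

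The threshold is therefore that of $n\mathcal I(\gamma)$ clean samples. For finite $\gamma$, the two bounds meet in the local minimax sense: first $n\to\infty$, then $\rho\to0$. Since $\rho$ is fixed as $n$ grows, the confounding is still of larger order than the weakest edges.

The next theorem locates $\mathcal I(\gamma)$ between the parametric information and the clean fraction.

**Theorem 2.** *For $0<\gamma<\infty$,*

$$\pi\le\mathcal I(\gamma)\le\min\Big\{1-\frac{(\mathbb ET)^2}{\mathbb ET^2},\ \ \pi+\frac{(1-\pi)^2}{\gamma}\Big\}.$$

*The left inequality is strict unless the nonzero doses are almost surely equal. As $\gamma\to0$, $\mathcal I(\gamma)\to1-(\mathbb ET)^2/\mathbb ET^2$. If $\mu$ has no atom other than $0$, then $\gamma(\mathcal I(\gamma)-\pi)\to(1-\pi)^2$ as $\gamma\to\infty$.*

With $n_1=(1-\pi)n$ and $p=\gamma n$, the second upper bound reads $n\mathcal I(\gamma)-n\pi\le n_1^2/p$. No choice of doses can beat it.

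Under linear confounding, the value of the confounded samples decays gradually. With a quadratic term it vanishes at a finite ratio.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $\gamma>1-\pi$. For every $\rho$, recovery over $\mathcal M_2(c,\rho)$ is impossible if $c<c_0/\sqrt\pi$, and the clean estimator is sparsistent if $c>c_0/\sqrt\pi$.*

The mechanism is as follows. The nuisance now has two sufficient statistics, $\sum t_ix_ix_i^\top$ and $\sum t_i^2x_ix_i^\top$. When $n_1<p$, diagonalizing them simultaneously separates the confounded samples by dose, as in tensor decomposition (Leurgans et al., 1993). They therefore determine $A$, and no part of the score is left unexplained.

## 5 Related Methods

### 5.1 MaPPLE and GGMs on Clean Samples

Geng et al. (2019) assume only smoothness of $R$ outside $[-g^*,g^*]$. Let $\mathcal M_{\rm np}(c,\rho)$ have the same conditions on $\Omega_0$ as before, and allow any $R\in C^2$ that vanishes on $[-g^*,g^*]$ with $\|R\|,\|R'\|,\|R''\|\le\rho$. This case is much simpler than Theorems 1 and 3.

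**Theorem 4.** *Let $p\to\infty$ and $\log p=o(n)$. Suppose that Assumption 2 holds for some $f\in C^2$ with bounded first and second derivatives.*

*(a) If $c<c_0/\sqrt\pi$, then recovery over $\mathcal M_{\rm np}(c,\rho)$ is impossible.*

*(b) If $c>c_0/\sqrt\pi$, then the clean estimator is sparsistent, whatever $R$ is outside $[-g^*,g^*]$.*

Section 5.2 of Geng et al. states that estimators using only clean samples are not $\sqrt n$-sparsistent. Theorem 4 shows that, when $\pi>0$, such an estimator attains both the optimal rate and the optimal constant. Lowering the threshold requires more structure on $R$, and Theorems 1–3 quantify what that structure provides.

### 5.2 Covariate-Dependent GGMs

Zhang and Li (2020) study precision matrices that are linear in covariates, and prove selection consistency when the covariate effects are sparse. Geng, Kolar and Koyejo (2018) identify $\Omega_0$ by assuming that the nuisance has mean zero. Zhao, Cai and Li (2014) estimate a sparse difference of two dense precision matrices through an identity that is quadratic in the covariances. Their identity is a precedent for Lemma 1. None of these works gives a sharp threshold or its dependence on $p/n$.

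### 5.3 Inference with Dense Nuisance Parameters

Kong and Valiant (2018) and Lu (2026) obtain upper and lower bounds for functionals in dense regression with unknown covariance. Lu finds the minimax rate in the proportional regime, and that lower bound, like ours, mixes over low-rank perturbations of a precision matrix. These are results about rates. McGrath et al. (2025) compute exact variances of particular estimators in the proportional regime. Theorem 1 instead identifies the best constant over all estimators.

Several ideas used here are classical:

- Removing what a nuisance sufficient statistic explains is the conditional score of Lindsay (1982). Its polynomial approximations appear in Waterman and Lindsay (1996) and are related to higher-order influence functions (Robins et al., 2008).
- The function $h$ is of the kind computed by Ledoit and Péché (2011).
- Encoding products of matrices in a linear pencil is the linearization trick (Haagerup and Thorbjørnsen, 2005).
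- The constant $c_0$ comes from $\sqrt{2\log p^2}+\sqrt{2\log p}$, the threshold for finding about $p$ signals among about $p^2$ coordinates (Butucea et al., 2018).

## 6 Example

The doses in the simulations of Geng et al., after rescaling, are close in law to $\mu=\frac1{40}\delta_0+\frac{39}{40}\mathrm{Unif}[-1,1]$. For this law, Theorem 2 and inequality (13) below give

$$\frac1{1+63\gamma/26}\le\mathcal I(\gamma)\le\frac1{40}+\frac{(39/40)^2}{\gamma}.$$

Their largest ratio is $\gamma=1/8$, where $\mathcal I>0.76$. For small $\rho$, knowing the linear form then multiplies the effective sample size by more than 30. At $\gamma=40$ the factor is below 2. With a quadratic term, it equals 1 for every $\gamma>39/40$.

## 7 Conclusions and Future Works

We have found the exact value of confounded samples under small dense linear confounding, and shown that it is zero under quadratic confounding when $\gamma>1-\pi$. Two questions remain open. For finite $\gamma$ and large $\rho$, we know only that the threshold constant lies between $c_0/\sqrt{\mathcal I(\gamma)}$ and $c_0/\sqrt\pi$. For quadratic confounding, we have not determined the constant when $\gamma\le1-\pi$.

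# Supplements

Throughout, $D=\operatorname{diag}(t_1,\dots,t_n)$, $\chi(t)=1\{t\ne0\}$, and $\Xi$ is a standard Gaussian data matrix with samples as rows. "With high probability" means with probability tending to one. We use the following known results.

**(F1)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-x,\ \sqrt a+\sqrt b+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F2)** Decreasing the covariance of a centered Gaussian vector does not decrease the probability of a symmetric convex set (Anderson, 1955).

**(F3)** For a polynomial $F$ and $q\ge2$, $\|F(\Xi)-\mathbb EF(\Xi)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F(\Xi)\|_F\big\|_{L^q}$, with $C$ absolute (Pisier, 1986).

**(F4)** Let $\gamma<\infty$ and $A_\phi=\Xi^\top\phi(D)\Xi/p$. If $\phi_1,\dots,\phi_l$ are polynomials in $t$ and $\chi$, then in every $L^q$

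$$p^{-1}\operatorname{tr}(A_{\phi_1}\cdots A_{\phi_l})\to\sum_{\sigma}\prod_{B\in\sigma}\lambda\,\mathbb E\prod_{j\in B}\phi_j(T),$$

where $\sigma$ ranges over the noncrossing partitions of $[l]$ (Hiai and Petz, 2000, Chapter 4). The limit equals $\langle a_{\phi_1}\cdots a_{\phi_l}\omega,\omega\rangle$ for the operators defined in B.1 (Nica and Speicher, 2006, Lecture 13).

**(F5)** With high probability, uniformly over our class, $\|\tilde\Omega-\Omega_0\|\le C(d,\kappa,\eta)\,\delta_n$ (Cai et al., 2011, Theorem 1).

We also use a coupling. Data with precision matrices $I+\Delta+\sum_kt_i^kW_k$ can be written as

$$X=(1+\mathcal N)^{-1/2}\Xi,\qquad \mathcal N\Xi=\Xi\Delta+\sum_kD^k\Xi W_k. \tag{5}$$

The map $\mathcal N$ has norm at most $\|\Delta\|+\sum_k\|W_k\|$ for both the operator norm and the Frobenius norm on data matrices. If this sum is at most $1/2$, the binomial series shows that it also bounds the norm of $(1+\mathcal N)^{-1/2}-1$.

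## A Proof of Lemma 1

The density of the data relative to the standard Gaussian law is a function $L(S)$. Let $O$ be an independent Haar orthogonal matrix. By rotation invariance of the standard Gaussian law,

$$\mathbb E_W[S,B]=\mathbb E_0\big(L(OSO^\top)\,O[S,B]O^\top\big).$$

Given the data, replace $O$ by $OU$, where $U$ is diagonal with independent random signs in an eigenbasis of $S$. This changes neither the law of $O$ nor the matrix $OSO^\top$. Averaging $U[S,B]U^\top$ over the signs leaves the diagonal of $[S,B]$ in that basis, which is zero. ∎

## B Proof of Theorem 1

We first express $\mathcal I(\gamma)$ as a squared distance in two ways. The first expression gives the lower bound, and the second gives the upper bound.

### B.1 Two Expressions for the Information

Let $\gamma<\infty$, $\mathcal H=L^2(\lambda\mu)$ and $\mathcal F=\mathbb R\omega\oplus\bigoplus_{l\ge1}\mathcal H^{\otimes l}$, where the unit vector $\omega$ is the empty tensor. When we complexify, $\langle\cdot,\cdot\rangle$ stays bilinear and norms are Hermitian. For bounded real $\phi$, define the self-adjoint operator $a_\phi$ by $a_\phi\omega=\phi+\lambda\mathbb E\phi(T)\,\omega$ and

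$$a_\phi(\psi\otimes y)=\phi\otimes\psi\otimes y+\langle\phi,\psi\rangle y+(\phi\psi)\otimes y+\lambda\mathbb E\phi(T)\,\psi\otimes y\qquad(\psi\in\mathcal H,\ y\in\mathcal F).$$

Let $a'_\phi$ be the mirror operator, which acts at the right end of a tensor. Then $a'_\phi\omega=a_\phi\omega$. Left and right operators commute: this is immediate on tensors of length at least two, and a direct check on lengths zero and one. Also $a_\chi=b^*b\ge0$, where $b$ is the sum of tensoring on the left by $\chi$ and multiplying the first factor by $\chi$. Likewise $a'_\chi\ge0$.

Put $s=a_t$ and $s'=a'_t$. Their norms are at most $(1+\sqrt\lambda)^2$. Let $\mathcal P$ be the closed span of the vectors $s^l\omega=s'^l\omega$, $l\ge0$, and let $\mathcal C=\ker(s-s')\supseteq\mathcal P$. For $\operatorname{Im}z>0$ and $w=w(z)$, set

$$u(t)=-\frac{tw}{1+tw},\qquad e=\sum_{l\ge0}u^{\otimes l}.$$

The imaginary part of (3) is

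$$\operatorname{Im}z=|w|^{-2}\operatorname{Im}w\,(1-\|u\|^2). \tag{6}$$

Hence $\|u\|<1$ and $\|e\|^2=(1-\|u\|^2)^{-1}$.

**Lemma 2.** *We have $(s-z)^{-1}\omega=we$. The law $\nu$ is the spectral measure of $s$ at $\omega$, and it is absolutely continuous off $0$. The projection of $a_\phi\omega$ on $\mathcal P$ is $h_\phi(s)\omega$, where, $\nu$-almost everywhere,*

$$h_\phi(x)=\lambda\lim_{\varepsilon\downarrow0}\mathbb E\big[\phi(T)\,|1+Tw(x+i\varepsilon)|^{-2}\big].$$

*If $\nu\{0\}>0$, then $h_\chi(0)=0$. Finally,*

$$\lambda\mathcal I(\gamma)=\operatorname{dist}^2(a_1\omega,\mathcal P)=\lambda\pi+\operatorname{dist}^2(a_\chi\omega,\mathcal P). \tag{7}$$

*Proof.* Since $e=\omega+u\otimes e$ and $t(1+u)=-u/w$, equation (3) gives

$$se=t(1+u)\otimes e+\lambda\mathbb E[T(1+u(T))]\,e=w^{-1}\omega+ze.$$

This proves the resolvent formula, and pairing it with $\omega$ identifies the spectral measure. By (3), $|zw+1|=|\langle1,u\rangle|\le\sqrt\lambda$. So $w$ is bounded away from $z=0$, and $\nu$ has a locally bounded density off $0$.

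The projection satisfies

$$\int\frac{h_\phi(x)\,d\nu(x)}{x-z}=w\langle a_\phi\omega,e\rangle=\lambda\,\mathbb E\frac{\phi(T)w}{1+Tw}.$$

Take imaginary parts and divide by $\operatorname{Im}w$. The right side becomes $\lambda\mathbb E[\phi(T)|1+Tw|^{-2}]$. The left side becomes the ratio of the Poisson integrals of $h_\phi\nu$ and $\nu$. This ratio tends to $h_\phi$ at an atom, and at $\nu$-almost every other point by Fatou's theorem.

If $\nu\{0\}>0$, then $w(i\varepsilon)\sim i\nu\{0\}/\varepsilon$. Thus $|1+tw|\to\infty$ for $t\ne0$, while $|1+tw|\ge\operatorname{Im}w/|w|\to1$. Dominated convergence gives $h_\chi(0)=0$.

The first equality in (7) follows from $\|a_1\omega\|^2=\lambda+\lambda^2$, $h_1=\lambda h$ and $\int h_1\,d\nu=\lambda$. For the second, write $a_1\omega=a_\chi\omega+\lambda\pi\omega+(1-\chi)$. The vector $1-\chi\in\mathcal H$ has squared norm $\lambda\pi$ and is orthogonal to $a_\chi\omega$ and to $\mathcal P$. ∎

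**Lemma 3.** $\operatorname{dist}(a_\chi\omega,\mathcal C)=\operatorname{dist}(a_\chi\omega,\mathcal P)$.

*Proof.* If the nonzero doses are almost surely equal, then $a_\chi$ is a multiple of $s$ and both sides vanish. Assume otherwise. Let $y\in\mathcal C$ be orthogonal to $\mathcal P$. It suffices to show that the signed measure $\sigma(B)=\langle1_B(s)a_\chi\omega,y\rangle$ is zero.

Since $1_B(s)a_\chi\omega=a'_\chi1_B(s)\omega$, we have $\sigma\ll\nu$. For $v=1_{\{0\}}(s)\omega$, Lemma 2 gives $\langle a'_\chi v,v\rangle=\int_{\{0\}}h_\chi\,d\nu=0$. Positivity yields $a'_\chi v=0$, so $\sigma\{0\}=0$.

For $\phi\in\mathcal H$ and $v\in\mathcal F$, the definition of $s$ and Lemma 2 give

$$(s-z)(e\otimes\phi\otimes v)=w^{-1}(1+tw)\phi\otimes v+\langle t,\phi\rangle v.$$

Take $\phi=\chi|1+tw|^{-2}$, and apply this identity and then its mirror image. The result is

$$(s'-\bar z)(s-z)\big(|w|^2e\otimes\phi\otimes\bar e\big)\in a_\chi\omega+\mathbb C\omega.$$

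Invert the two operators and pair with $y$. Using $sy=s'y$ and $y\perp\mathcal P$, we get

$$\frac{\int|x-z|^{-2}d\sigma(x)}{\int|x-z|^{-2}d\nu(x)}=\Big\langle\frac{e\otimes\phi\otimes\bar e}{\|e\|^2},\,y\Big\rangle. \tag{8}$$

Let $z=x_0+i\varepsilon$ with $\varepsilon\downarrow0$. For $\nu$-almost every $x_0\ne0$, the left side tends to $(d\sigma/d\nu)(x_0)$, and $w$ has a finite limit with positive imaginary part. At such a point $\phi$ stays bounded, and $\|e\|\to\infty$ by (6).

For the limiting $w$, the ratio $u(t)/\bar u(t)$ is injective in $t\ne0$, so $u^2$ does not have constant phase. Hence $|\langle u,u\rangle|\le\beta\|u\|^2$ for some $\beta\in(0,1)$ and all small $\varepsilon$.

The component of $e\otimes\phi\otimes\bar e$ of length $l+1$ is $\sum_{j=0}^lu^{\otimes j}\otimes\phi\otimes\bar u^{\otimes(l-j)}$. The Hermitian inner product of its terms $j\ne j'$ has modulus at most $\|\phi\|^2\|u\|^{2l}\beta^{|j-j'|-1}$. Therefore

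$$\|e\otimes\phi\otimes\bar e\|^2\le C\sum_{l\ge0}(l+1)\|u\|^{2l}=C\|e\|^4.$$

The vectors paired with $y$ in (8) are thus bounded, and their components of each fixed length tend to zero. They converge weakly to zero, so $d\sigma/d\nu=0$. ∎

### B.2 Lower Bound

Let $m=\lfloor p/\log^7p\rfloor$, $V=[m]$ and $H=[p]\setminus V$. Subscripts $V$ and $H$ select columns. Put $\Gamma=\Xi_H\Xi_H^\top/p$. A *word of order $r$* is an $n\times n$ matrix

$$D^{k_1}\Gamma D^{k_2}\Gamma\cdots\Gamma D^{k_l},\qquad l\ge1,\quad k_i\in[r].$$

Without a nuisance, the score for an edge is the inner product of two data columns. The next lemma constructs a random nuisance that replaces this inner product, approximately, by the bilinear form $I-K$, for any chosen combination $K$ of words.

**Lemma 4.** *Let $K$ be a linear combination of words of order $r$, with coefficients not depending on $n$. Suppose that $n^{-1}\|I-K\|_F^2\le J+o_P(1)$ and $c^2J<c_0^2$. Then recovery over $\mathcal M_r(c,\rho)$ is impossible for every $\rho$, even among models whose $W_k$ have zero diagonal and rank $O(m)$.*

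*Proof.* Fix $J'>J$ with $c^2J'<c_0^2$. Put $\theta=c\delta_n$ and $L=4(1+\sqrt\lambda)^2$.

**Step 1: colouring.** This step will ensure zero diagonals. Split $H$ into $M$ nearly equal classes, called colours. Let $\Xi_a$ contain the columns of colour $a$, and let $\Gamma_a=\Xi_a\Xi_a^\top/p$. A *proper word* is a product $D^{k_1}\Gamma_{a_1}D^{k_2}\cdots\Gamma_{a_{l-1}}D^{k_l}$ in which consecutive colours differ.

A word with $l\ge2$ equals $p^{-1}D^{k_1}\Xi_HS_{k_2}\cdots S_{k_{l-1}}\Xi_H^\top D^{k_l}$, where $S_k=\Xi_H^\top D^k\Xi_H/p$. Bernstein's inequality and a net of the sphere give, with high probability,

$$\|\Xi_a^\top D^k\Xi_a-(\operatorname{tr}D^k)I\|\le C\big(\sqrt{np/M}+p/M\big)\quad\text{for all }a,k.$$

Hence $S_k=S_k^{\rm off}+\lambda\mathbb E[T^k]I+O(M^{-1/2})$ in operator norm, where $S_k^{\rm off}$ omits the diagonal colour blocks. Substitute this and expand. Products of the $S_k^{\rm off}$ produce only proper words.

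Thus, for a large fixed $M$, some fixed combination $K^\circ$ of proper words satisfies $n^{-1}\|I-K^\circ\|_F^2\le(J+J')/2$ with high probability. We write $K^\circ(X_H)$ for the same expression with $\Xi_H$ replaced by $X_H$.

**Step 2: linearization.** For each proper word in $K^\circ$, take a path whose edges carry the labels $k_1,\dots,k_l$ and whose interior vertices carry the colours $a_1,\dots,a_{l-1}$. Let $N$ be the number of vertices in the disjoint union of these paths. Let $C_k$ be the adjacency matrix of the edges labelled $k$, so that $\|C_k\|\le2$.

Given a data matrix $X$, let $\mathbf X$ be block diagonal, with one block of $n$ rows for each vertex. The block is $X_a$ at a vertex of colour $a$, and has no columns at an endpoint. For $\epsilon\le1/(8L)$ and $\|X_H\|^2\le Lp$, define

$$\mathbf D=\epsilon\sum_kC_k\otimes D^k,\qquad \mathbf G=\mathbf X\mathbf X^\top/p,\qquad \mathbf K=\mathbf D(I+\mathbf G\mathbf D)^{-1}=\sum_{j\ge0}\mathbf D(-\mathbf G\mathbf D)^j.$$

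The matrix $\mathbf K$ is symmetric. Its block joining the two ends of a path of length $l$ equals $(-1)^{l-1}\epsilon^l$ times the corresponding word, plus $O(\epsilon^{l+1})$.

Let $\xi\in\mathbb R^N$ be the indicator of the initial vertices. Let $\zeta\in\mathbb R^N$ be supported on the terminal vertices, with value $(-\epsilon)^{-l}b/2$ for a word of length $l$ and coefficient $b$. Writing $\mathbf K_{\xi\zeta}=(\xi\otimes I)^\top\mathbf K(\zeta\otimes I)$, we obtain

$$K':=I+\mathbf K_{\xi\zeta}+\mathbf K_{\zeta\xi}=I-\tfrac12\big(K^\circ(X_H)+K^\circ(X_H)^\top\big)+O(\epsilon) \tag{9}$$

in operator norm. The constant $\epsilon$ will be small and will not depend on $n$.

**Step 3: the prior.** Let $E$ be a uniformly random matching of $V$ with $\lfloor m/4\rfloor$ edges, identified with its adjacency matrix. Set $\Omega_0=I+\theta E$, padding $E$ with zeros. Let $\varphi_j$ and $\varphi'_j$, $j\in[2m]$, be the columns of $[I_m,\ 0]$ and $[E,\ I_m-E^2]$. Since $E^2$ is a projection,

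$$\sum_j\varphi_j\varphi_j^\top=\sum_j\varphi'_j\varphi_j'^\top=I_m,\qquad \sum_j\varphi_j\varphi_j'^\top=E. \tag{10}$$

Let $Y_j\in\mathbb R^{H\times N}$ range over the matrices whose column at each interior vertex is supported on that vertex's colour, and whose columns at endpoints vanish. Put $Y=[Y_1,\dots,Y_{2m}]$ and

$$U_j=\begin{pmatrix}\sqrt\theta\,(\varphi_j\xi^\top+\varphi'_j\zeta^\top)\\ Y_j\end{pmatrix},\qquad W_k=\epsilon\sum_jU_jC_kU_j^\top.$$

The rank of $W_k$ is at most $2mN$. If $\|Y\|\le2$, then $\|W_k\|\le10\epsilon\le\rho$ for small $\epsilon$ and large $n$.

Columns of $U_j$ at adjacent vertices have disjoint supports, except on paths of length one. By (10), such a path contributes a multiple of $E$ to $W_k$. So $W_k$ has zero diagonal.

Given $E$, let $(Y,X)$ have joint density proportional to

$$1\{\|Y\|\le2\}\exp\Big(-\frac p2\|Y\|_F^2-\frac12\operatorname{tr}(X\Omega_0X^\top)-\frac12\sum_k\operatorname{tr}(X^\top D^kXW_k)\Big). \tag{11}$$

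Conditionally on $Y$, the matrix $X$ is a sample from a model in $\mathcal M_r(c,\rho)$ with graph $E$. Its marginal law $\bar P_E$ is therefore a mixture of such models.

Define the events

$$\mathcal G=\{\|X_H\|^2\le Lp,\ \|K'\|_F^2\le nJ'\},\qquad \mathcal G'=\{\|X_V\|^2\le Lp\}.$$

Under each component of the mixture, (5) gives $\|X-\Xi\|\le C\epsilon\|\Xi\|$. By (F1), $K^\circ(X_H)=K^\circ(\Xi_H)+O(\epsilon)$ with high probability. Symmetrizing a matrix does not increase its Frobenius distance to $I$. So Step 1 and (9) give $\bar P_E(\mathcal G\cap\mathcal G')\to1$ once $\epsilon$ is small enough. Fix such an $\epsilon$.

**Step 4: integrating out the nuisance.** Let $y_j$ be the vector of free entries of $Y_j$, and put $v_j=\sqrt\theta\,(\xi\otimes X_V\varphi_j+\zeta\otimes X_V\varphi'_j)$. Then

$$\sum_k\operatorname{tr}(X^\top D^kXW_k)=\sum_j(v_j+\mathbf Xy_j)^\top\mathbf D\,(v_j+\mathbf Xy_j).$$

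First omit the indicator in (11), and let $X\in\mathcal G$. The integral over $y_j$ is Gaussian. By Woodbury's identity it equals a function of $X_H$ times $\exp(-v_j^\top\mathbf Kv_j/2)$. Summing the exponents with (10), we obtain

$$q(X_H)\exp\Big(-\frac12\sum_{j\in V}X_j^\top PX_j-\theta\sum_{\{j,l\}\in E}X_j^\top K'X_l\Big). \tag{12}$$

Here $X_j$ is column $j$ of $X$, and $P=I+\theta(\mathbf K_{\xi\xi}+\mathbf K_{\zeta\zeta})$. The objects $q$, $P$, $K'$ and $\mathcal G$ depend on $X_H$ but not on $E$ or $X_V$.

Let $Q_E$ have density proportional to (12) on $\mathcal G$. Under $Q_E$, the matrix $X_V$ given $X_H$ is centered Gaussian with covariance at most $2I$. Hence $Q_E(\mathcal G')\to1$ by (F1) and (F2).

Now restore the indicator. This multiplies (12) by the probability that $\|Y\|\le2$ when the $y_j$ are independent Gaussian vectors with precision $\Lambda=pI+\mathbf X^\top\mathbf D\mathbf X\succeq pI/2$ and means $-\Lambda^{-1}\mathbf X^\top\mathbf Dv_j$.

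On $\mathcal G\cap\mathcal G'$ we have $\|[v_1,\dots,v_{2m}]\|=O(\sqrt{\theta p})$, so $\|\mathbb EY\|=O(\sqrt\theta)$. Since $Y$ has $o(p)$ columns, (F1) and (F2) give $\|Y-\mathbb EY\|\le3/2$ with high probability. The factor is therefore $1-o(1)$, uniformly on $\mathcal G\cap\mathcal G'$.

Both $\bar P_E$ and $Q_E$ give this event probability $1-o(1)$. It follows that their total variation distance tends to zero, uniformly in $E$.

**Step 5: conclusion.** The integral of (12) over $X_V$ is the same for all our matchings. So under the laws $Q_E$, the matrix $X_H$ is independent of $E$. Condition on it. Uniformly on $\mathcal G$,

$$\|P-I\|=O(\theta),\qquad \|K'\|=O(1),\qquad \theta^2\|K'\|_F^2\le(c^2J'+o(1))\log m.$$

Lemma 6 below shows that every estimator finds $E$ with probability $o(1)$. By Step 4 the same holds under the mixtures $\bar P_E$. ∎

**Lemma 5.** *For every $J>\mathcal I(\gamma)$, some fixed combination $K$ of words of order $1$ satisfies $n^{-1}\|I-K\|_F^2\le J+o_P(1)$.*

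*Proof.* If $\gamma=\infty$, then $\|\Gamma-I\|=o_P(1)$ by (F1). So $D(\Gamma D)^{j-1}=D^j+o_P(1)$, and we can take $I-K=(I-D^2)^k+o_P(1)$. Since $\mathbb E(1-T^2)^{2k}\to\pi$, a large $k$ suffices.

Let $\gamma<\infty$. By (7), choose a polynomial $Q$ with $\|(a_1-Q(s))\omega\|^2\le\lambda J$. In the notation of (F4), let $B=A_1-Q(A_t)$. Permutation symmetry gives $p(p-1)\mathbb EB_{12}^2\le\mathbb E\operatorname{tr}B^2$, so $p\,\mathbb EB_{12}^2\le\lambda J+o(1)$.

Let $\Xi_1,\Xi_2$ be the first two columns of $\Xi$, and for the moment form $\Gamma$ from the other $p-2$ columns. Put

$$F_j=p^{-1}[\Xi_1,\Xi_2]^\top D(\Gamma D)^{j-1}[\Xi_1,\Xi_2].$$

Split each index path in $A_t^k$ at its visits to $\{1,2\}$. This shows that the leading $2\times2$ block of $A_t^k$ is $\sum F_{j_1}\cdots F_{j_l}$, summed over the compositions of $k$.

Conditioning on $\Gamma$ and using (F4), the diagonal entries of $F_j$ converge to a constant in every $L^q$. Its off-diagonal entry is $O(p^{-1/2})$ in every $L^q$. Hence there are constants $b_j$ such that, with $K=\sum_jb_jD(\Gamma D)^{j-1}$,

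$$B_{12}=p^{-1}\Xi_1^\top(I-K)\Xi_2+o_{L^2}(p^{-1/2}).$$

It follows that $p^{-1}\mathbb E\|I-K\|_F^2\le\lambda J+o(1)$. By (F4) and cyclicity of the trace, $n^{-1}\|I-K\|_F^2$ converges in $L^1$ to a constant, which is therefore at most $J$. The constant is the same whether $\Gamma$ uses $p-2$ or $p-m$ columns. ∎

Lemmas 4 and 5 prove part (a).

### B.3 Upper Bound

The case $\gamma=\infty$ follows from Theorem 4(b), so let $\gamma<\infty$.

**Choice of parameters.** For a polynomial $b$ in $s$ and $a_\chi$, we have $[s,b]\omega=(s-s')b\omega$. Under (F4), the score $\Psi_k$ therefore corresponds to the vector $G_ka_\chi\omega$, where

$$G_k=1-\big(1-\tau(s-s')^2\big)^k.$$

The operators $G_k$ lie between $0$ and $1$ and increase to the projection on $\mathcal C^\perp$. By Lemma 3 and (7),

$$\alpha_k=\langle G_ka_\chi\omega,a_\chi\omega\rangle\ \uparrow\ \lambda(\mathcal I(\gamma)-\pi),\qquad \lim p^{-1}\mathbb E\operatorname{tr}\Psi_k(\Xi)^2=\|G_ka_\chi\omega\|^2\le\alpha_k.$$

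Fix $k$ and $\eta<\pi$ so that $\iota=\alpha/\lambda$ satisfies $c\sqrt\iota>c_0$. For standard Gaussian data, the two parts of $\Psi$ are independent and centered. Hence $p^{-1}\mathbb E\operatorname{tr}\Psi(\Xi)^2\le\alpha+o(1)$. Below, constants $C$ may depend on $k$ and $\eta$ but not on $\rho$ or $n$.

Condition on a pilot satisfying (F5). The whitened data $X$ have precision matrices $I+\Delta+t_iW$, where

$$\Delta=\tilde\Omega^{-1/2}(\Omega_0-\tilde\Omega)\tilde\Omega^{-1/2},\qquad \|\Delta\|\le C\delta_n,\qquad \|W\|\le2\kappa\rho.$$

Put $\epsilon=\|\Delta\|+\|W\|$, which we may assume is at most $1/8$. Couple $X$ to $\Xi$ by (5).

**Bias.** Let $\Phi(a,b)=\mathbb E\Psi(X)$ with $(a\Delta,bW)$ in place of $(\Delta,W)$. The binomial series in (5) extends $\Phi$ holomorphically to the polydisc $|a|\,\|\Delta\|<1/4$, $|b|\,\|W\|<1/4$. There $\|\Phi\|\le C$, because $\|X\|\le\sqrt2\|\Xi\|$.

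Lemma 1 gives $\Phi(0,b)=0$. By Schwarz's lemma, $\Phi(a,b)/a$ is bounded by $C\|\Delta\|$. Cauchy's estimates then give

$$\|\Phi(1,1)-\partial_a\Phi(0,0)\|\le C\epsilon\|\Delta\|.$$

The clean samples contribute $-(\lambda(\pi-\eta)+o(1))\Delta$ to $\partial_a\Phi(0,0)$. Differentiating the density shows that the confounded samples contribute $-\frac p2\mathbb E[\Psi_k\operatorname{tr}(\Delta A)]$.

The last expression is an orthogonally equivariant linear map from symmetric matrices to traceless symmetric matrices. By Schur's lemma it is a multiple of $\Delta-p^{-1}(\operatorname{tr}\Delta)I$. Taking the trace of the map shows that the multiple is

$$-\frac{p\,\mathbb E\operatorname{tr}(\Psi_kA)}{(p-1)(p+2)}\to-\alpha_k.$$

Consequently, for a scalar $\beta$ with $|\beta|\le C\delta_n$,

$$\|\mathbb E\Psi(X)+\alpha\Delta-\beta I\|\le(C\rho+o(1))\delta_n.$$

**Comparison with standard Gaussian data.** Let $u_j$ be column $j$ of $\tilde\Omega^{1/2}$. Then $\|u_j\|=1+o(1)$ and $u_j^\top u_l=\tilde\Omega_{jl}$.

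Let $F(X)=u_j^\top\Psi(X)u_l$. Its gradient is $p^{-1/2}$ times a fixed linear combination of rank-one matrices. Their factors are obtained by applying to $u_j$ or $u_l$ boundedly many copies of $X/\sqrt p$, its transpose, and diagonal contractions. Telescoping these products and using both norm bounds after (5), we get

$$\big\|\nabla_\Xi\big(F(X)-F(\Xi)\big)\big\|_F\le C\epsilon\,p^{-1/2}\big(1+\|\Xi\|/\sqrt p\big)^C.$$

Apply (F3) with $q=3\log p$, Markov's inequality and a union bound. With high probability, for all $j,l$,

$$\big|u_j^\top\big(\Psi(X)-\mathbb E\Psi(X)-\Psi(\Xi)\big)u_l\big|\le C\epsilon\delta_n.$$

The same argument applies to $u_j^\top\Psi(\Xi)u_j$ and $u_j^\top\Psi(\Xi)^2u_j$, without the factor $\epsilon$. Since $\mathbb E\Psi(\Xi)^2$ is a multiple of $I$, with high probability, for all $j$,

$$|u_j^\top\Psi(\Xi)u_j|\le C\delta_n,\qquad \|\Psi(\Xi)u_j\|^2\le\alpha+o(1).$$

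**Sharp tails.** For $j\ne l$, let $v_{jl}$ be the component of $u_l$ orthogonal to $u_j$, and put $N_{jl}=\alpha^{-1}u_j^\top\Psi(\Xi)v_{jl}$. We have $\hat\Omega-\Omega_0=-\tilde\Omega^{1/2}(\Delta+\alpha^{-1}\Psi(X))\tilde\Omega^{1/2}$, so the preceding bounds give

$$|\hat\Omega_{jl}-\Omega_{0,jl}|\le|N_{jl}|+(C\rho+o(1))\delta_n+C\delta_n|\Omega_{0,jl}|.$$

By rotation invariance, the component of $\Psi(\Xi)u_j$ orthogonal to $u_j$ has a uniform direction, independent of its length. A coordinate of a uniform unit vector in $\mathbb R^{p-1}$ exceeds $x$ in absolute value with probability at most $2e^{-(p-1)x^2/2}$.

Now use $p\alpha\sim n\iota$, and take union bounds over at most $p^2$ non-edges and $dp$ edges. With high probability,

$$|\hat\Omega_{jl}|\le\big(2/\sqrt\iota+C\rho+o(1)\big)\delta_n\ \text{ on non-edges},$$

$$|\hat\Omega_{jl}|\ge\big(c-\sqrt{2/\iota}-C\rho-o(1)\big)\delta_n\ \text{ on edges}.$$

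Since $c\sqrt\iota>c_0$, we have $2/\sqrt\iota<2c/c_0<c-\sqrt{2/\iota}$. For small $\rho$, the threshold in (2) separates edges from non-edges. All the estimates are uniform over the class. ∎

### B.4 Auxiliary Lemma

**Lemma 6.** *Let $m\to\infty$ and $\theta\to0$. Let $P,K$ be symmetric $n\times n$ matrices with $\|P-I\|\to0$, $\|K\|=O(1)$ and $\limsup\theta^2\|K\|_F^2/\log m<c_0^2$. Let $E$ be a uniformly random matching of $[m]$ with $k=\lfloor m/4\rfloor$ edges. Given $E$, let $X_1,\dots,X_m\in\mathbb R^n$ have density proportional to*

$$\exp\Big(-\frac12\sum_jX_j^\top PX_j-\theta\sum_{\{j,l\}\in E}X_j^\top KX_l\Big).$$

*Then $\mathbb P(\hat E=E)\to0$ for every estimator.*

*Proof.* Replacing $X_j$ by $P^{1/2}X_j$ changes $\|K\|_F$ by a factor $1+o(1)$, so assume $P=I$. Passing to a subsequence, assume $\theta^2\|K\|_F^2/\log m\to b^2$ with $0\le b<c_0$.

For $e=\{j,l\}\in E$, the log likelihood ratio of $E$ against $E\setminus e$ is

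$$\ell_e=-\theta X_j^\top KX_l+\tfrac12\log\det(I-\theta^2K^2).$$

Given $E$, these variables are i.i.d. For each fixed real $x$ and large $n$,

$$\log\mathbb E\exp(x\ell_e)=\frac{1+x}2\log\det(I-\theta^2K^2)-\frac12\log\det\big(I-(1+x)^2\theta^2K^2\big)=\Big(\frac{b^2}2x(1+x)+o(1)\Big)\log m.$$

If $b>0$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives

$$\mathbb P(\ell_e<y\log m)\ge m^{-(b^2/2-y)_+^2/(2b^2)-o(1)}.$$

The condition $b<2+\sqrt2$ implies $(b^2/2-1)_+^2<2b^2$. Hence $k\,\mathbb P(\ell_e<y\log m)\to\infty$ for some $y<1$. If $b=0$, then $\ell_e=o_P(\log m)$ and $y=1/2$ works. In both cases, with high probability some edge has $\ell_e<y\log m$.

Let $M_k$ be the number of matchings with $k$ edges. A change of measure gives

$$\mathbb P\big(\hat E=E,\ \min_{e\in E}\ell_e<y\log m\big)\le\frac{m^y}{M_k}\sum_E\sum_{e\in E}\mathbb P_{E\setminus e}(\hat E=E)\le m^y\,\frac{M_{k-1}}{M_k}.$$

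The last step groups the terms by $E\setminus e$. Since $M_{k-1}/M_k=k\big/\binom{m-2k+2}2=O(1/m)$, the bound tends to zero. ∎

The lemma applies to every admissible sequence $(P,K)$, so its conclusion is uniform in the sense used in Step 5.

## C Proof of Theorem 2

Equation (7) gives $\mathcal I\ge\pi$. Projecting $a_1\omega$ on the span of $\omega$ and $s\omega$ gives $\mathcal I\le\min_b\mathbb E(1-bT)^2=1-(\mathbb ET)^2/\mathbb ET^2$.

Put $\lambda_1=\lambda(1-\pi)$. If $\lambda_1\ge1$, the second upper bound follows from $\mathcal I\le1$. Otherwise $\nu\{0\}\ge1-\lambda_1$, because $S$ has rank at most $n_1$. Since $h_\chi(0)=0$ and $\int h_\chi\,d\nu=\lambda_1$, the Cauchy–Schwarz inequality gives $\int h_\chi^2\,d\nu\ge\lambda_1$. Thus

$$\lambda(\mathcal I-\pi)=\lambda_1+\lambda_1^2-\int h_\chi^2\,d\nu\le\lambda_1^2,$$

which is the second upper bound.

For the remaining claims, let $T'$ be an independent copy of $T$. Let $\beta(t_1,t_2)$ be real, bounded and antisymmetric. Put $b(t)=2\mathbb E[\beta(t,T')T']$ and

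$$y=\lambda b-(t_1-t_2)\beta(t_1,t_2)\in\mathcal H\oplus\mathcal H^{\otimes2}.$$

The identity $t_2u(t_1)-t_1u(t_2)=(t_1-t_2)u(t_1)u(t_2)$ shows that $\langle y,e\rangle=0$ for every $z$. By Lemma 2, $y\perp\mathcal P$. Hence $\lambda\mathcal I\ge\langle a_1\omega,y\rangle^2/\|y\|^2$, that is,

$$\mathcal I(\gamma)\ge\frac{\big(\mathbb E[(T'-T)\beta(T,T')]\big)^2}{\mathbb E\,b(T)^2+\gamma\,\mathbb E[(T-T')^2\beta(T,T')^2]}. \tag{13}$$

The choice $\beta=(t_2-t_1)/2$ gives $b(t)=\mathbb ET^2-t\,\mathbb ET$. As $\gamma\to0$, the right side of (13) then tends to $\operatorname{Var}(T)/\mathbb ET^2$, which matches the first upper bound. This choice also gives the lower bound in Section 6.

If $\beta$ vanishes whenever $t_1t_2=0$, then $\langle a_1\omega,y\rangle=\langle a_\chi\omega,y\rangle$. In that case (13) holds with $\mathcal I-\pi$ on the left. Take $\beta=(t_2-t_1)^{-1}$ on the set $\{t_1t_2\ne0,\ |t_1-t_2|>\delta\}$ and zero elsewhere, and let $P_\delta$ be the probability of this set. Then

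$$\mathcal I(\gamma)-\pi\ge\frac{P_\delta^2}{4\delta^{-2}+\gamma P_\delta}.$$

This is positive for small $\delta$ unless the nonzero doses are almost surely equal. If $\mu$ has no other atom than $0$, then $P_\delta\to(1-\pi)^2$ as $\delta\to0$. Letting $\gamma\to\infty$ and then $\delta\to0$ completes the proof. ∎

## D Proof of Theorem 3

The upper bound is Theorem 4(b), whose proof does not use smoothness of $f$. For the lower bound we apply Lemma 4 with $r=2$.

Words vanish outside the block of confounded rows and columns. It is therefore enough to approximate the identity on that block, in the norm $n^{-1/2}\|\cdot\|_F$ and with high probability, by fixed combinations of words.

Restrict $D$ and $\Gamma$ to that block. Since $\gamma>1-\pi$, (F1) places the spectrum of $\Gamma$ in a fixed interval $[1/L,L]$ with high probability. Put $B_k=\Gamma^{1/2}D^k\Gamma^{1/2}$. The nonconstant monomials in $B_1,B_2$ are exactly the matrices $\Gamma^{1/2}K\Gamma^{1/2}$ with $K$ a word of order 2.

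We show by induction that every $B_k$ can be approximated by fixed polynomials in $B_1,B_2$ without constant term. For $\delta>0$,

$$B_{k+1}-B_2B_1(B_1^2+\delta I)^{-1}B_k=\Gamma^{1/2}D\Gamma^{-1/2}\,\delta(B_1^2+\delta I)^{-1}B_k.$$

The ordered singular values of $B_1$ are at least the ordered values $|t_i|/L$. Hence the squared Frobenius norm of the right side, divided by $n$, is at most

$$C\,\mathbb E\Big[\chi(T)\Big(\frac{\delta}{\delta+T^2/L^2}\Big)^2\Big]+o(1).$$

The expectation tends to zero with $\delta$. For fixed $\delta$, the function $x/(x^2+\delta)$ is a uniform limit of polynomials on $[-L,L]$. Replace it by such a polynomial, and then replace $B_k$ by a sufficiently accurate approximant. This completes the induction.

Multiplying on both sides by $\Gamma^{-1/2}$, we can approximate each $D^k$ with $k\ge1$, and hence $I-(I-D^2)^k$. Since $\mathbb E(1-T^2)^{2k}\to\pi$, the hypothesis of Lemma 4 holds for every $J>\pi$. ∎

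## E Proof of Theorem 4

(a) Choose $k$ with $c^2\,\mathbb E(1-T^2)^{2k}<c_0^2$. For a matching $E$ of $[p]$ and $\theta=c\delta_n$, take

$$\Omega_0=I+\theta E,\qquad R(g)=\theta\big((1-f(g)^2)^k-1\big)E.$$

This model lies in $\mathcal M_{\rm np}(c,\rho)$ for large $n$. Apply Lemma 6 with $m=p$, $P=I$ and $K=(I-D^2)^k$.

(b) Condition on a pilot satisfying (F5). The bias of $2\tilde\Omega-\tilde\Omega\hat\Sigma\tilde\Omega$ is $-(\tilde\Omega-\Omega_0)\Omega_0^{-1}(\tilde\Omega-\Omega_0)$, which has norm $O(\delta_n^2)$.

The $(j,l)$ entry of $\tilde\Omega\hat\Sigma\tilde\Omega$ is an average of $(\pi-\eta+o(1))n$ independent products of two Gaussian variables. Each product has variance $1+\Omega_{0,jl}^2+o(1)$. Since $\log p=o(n)$, Bernstein's inequality and union bounds show that, with high probability, the error is at most

$$\frac{(2+o(1))\,\delta_n}{\sqrt{\pi-\eta}}\ \text{ on non-edges},\qquad \frac{(\sqrt2+o(1))(1+|\Omega_{0,jl}|)\,\delta_n}{\sqrt{\pi-\eta}}\ \text{ on edges}.$$

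Choosing $\eta$ with $c\sqrt{\pi-\eta}>c_0$ proves the claim. ∎

## F Random Confounders

The prior in (11) depends on the doses, so i.i.d. confounders need one more step. Suppose that $\gamma<\infty$, that $f$ is Lipschitz, and that the $g_i$ are i.i.d. on a bounded interval with a density bounded away from zero.

Divide the interval into $b=\lfloor n/\log^3n\rfloor$ bins of equal probability. Each has width $O(1/b)$. By Chernoff's bound, with high probability no bin contains more than $n_*=\lceil(1+\log^{-1/2}n)\,n/b\rceil$ of the $g_i$.

Consider the fixed design with $n_*$ samples at each bin midpoint. It has size $(1+o(1))n$ and satisfies Assumption 2. From its data, simulate the random design by drawing $g_1,\dots,g_n$ and assigning to each $g_i$ an unused sample from its bin.

The models in Lemma 4 have $\|W_k\|_F^2=O(m)$. When no bin overflows, the Kullback–Leibler divergence between the simulated and true laws is therefore $O(nm/b^2)=O(1/\log n)$. An estimator for the random design thus yields one for the fixed design with the same success probability, up to $o(1)$. The lower bounds in Theorems 1 and 3 follow with the same constants. ∎
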